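# A Single Induction for Mixing-Regularized Average-Reward $Q$-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularizing toward an $m$-step mixing policy makes the average-reward Bellman operator contract in span, but only after $m$ applications and at a rate that weakens far from the fixed point. Roger, Bodmer, Qian and Riviere (2026) prove a finite-time bound for synchronous $Q$-learning in this setting by dividing the run into blocks and tracking a noiseless flow on each. We replace this analysis by one induction and one application of the Azuma–Hoeffding inequality. The induction bounds the error after multiplication by an arbitrary product of policy kernels, and it yields localization and convergence together. We recover their theorem with all its explicit constants, and the sample complexity improves from order $m^4$ to order $m^3$. The same induction proves their single-trajectory theorem. We also prove their mixing lemma and the existence of the fixed point, without differentiating the Bellman operator or introducing a discount.

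## 1 Introduction

Finite-time analyses of $Q$-learning usually start from a one-step contraction, which the average-reward Bellman operator may lack. Roger et al. (2026) obtain a substitute through regularization. When the greedy policies dominate a multiple of a mixing reference policy, the $m$-th power of the operator contracts on bounded sets.

Turning this into a learning guarantee meets two obstacles. The algorithm takes small noisy steps and never applies the $m$-th power. Moreover, the contraction rate is valid only while the iterates stay near the fixed point. The existing proof (their Appendix H.2) passes through thirteen lemmas. It groups updates into blocks and sub-blocks, bounds the Jacobian of each block map, tracks a restarted noiseless sequence, and rules out an early exit from a ball.

We therefore ask:

> *Can a local, multi-step contraction be used one update at a time, in the span seminorm itself?*

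It can, once the induction hypothesis is strengthened. Our contributions are:

- **A short proof of the synchronous theorem.** Theorem 1 implies Theorem 1 of Roger et al. and its explicit form, their Theorem H.2, with the same assumptions and algorithm. It also saves a factor $m$ in samples. The proof consists of two elementary facts about kernels (Appendix A.1), an induction (Appendix B.1) and a concentration bound (Appendix B.2).
- **The mixing lemma without calculus.** Two endpoint policies replace the integral of greedy policies along a segment, and one linear identity gives both bias bounds. We use no result of Roger et al. without proof.
- **The single-trajectory theorem.** At step size one, the same induction gives their guarantee for epoch $Q$-learning.

## 2 Background on Regularized Average-Reward MDPs

### 2.1 Average-Reward MDPs

Let $\mathcal S$ and $\mathcal A$ be finite state and action sets, and put $\mathcal X=\mathcal S\times\mathcal A$. The reward is $r\in\mathbb R^{\mathcal X}$, and $P$ is the $\mathcal X\times\mathcal S$ matrix of transition probabilities $p(s'|s,a)$. A policy $\pi$ induces the stochastic matrix $K_\pi(s',a'|s,a)=p(s'|s,a)\pi(a'|s')$. We abbreviate $Q_s=Q(s,\cdot)$ and $\pi_s=\pi(\cdot|s)$.

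Throughout, $\|f\|=\max f-\min f$ is the **span seminorm**, and $f\equiv g$ means that $f-g$ is constant. Stochastic matrices preserve constants and do not increase the span. We also write
$$\|Q\|_{\rm asp}=\max_s\|Q_s\|,\qquad R[Q,Q']=\max\{\|Q\|_{\rm asp},\|Q'\|_{\rm asp}\}.$$
The centering map $\Pi$ subtracts from a table the mean of its entries.

### 2.2 Regularized MDPs

Given a temperature $\tau$ and regularizers $\Omega_s:\Delta(\mathcal A)\to\mathbb R\cup\{+\infty\}$, define, following Geist et al. (2019),
$$\Omega^*(Q)(s)=\max_{\pi_s\in\Delta(\mathcal A)}\{\langle\pi_s,Q_s\rangle-\tau\Omega_s(\pi_s)\},\qquad \mathcal T_\Omega Q=r+P\,\Omega^*(Q).$$
The maximizers form the greedy policy $\pi_{\Omega,Q}$. Replacing $\Omega^*(Q)(s)$ by $\max_aQ(s,a)$ gives the unregularized operator $\mathcal T$.

## 3 Mixing-Regularized MDPs

This section sets out the hypotheses of Roger et al. and the structural facts that follow from them. Appendix A contains the proofs.

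### 3.1 Assumptions on the reference policy and the regularizer

**Assumption 1 (Mixing).** There are a full-support policy $\mu$, an integer $m\ge1$, a constant $\beta_m\in(0,1]$ and a full-support $\nu\in\Delta(\mathcal S)$ such that every row of $K_\mu^{m-1}P$ is at least $\beta_m\nu$ entrywise.

Equivalently, every row of $K_\mu^m$ is at least $\beta_m\eta$, where $\eta(s,a)=\nu(s)\mu(a|s)$. Let $\eta_{\min}=\min\eta>0$.

**Assumption 2 (Regularity).** We have $\tau>0$, and each $\Omega_s$ is proper, closed and strongly convex.

**Assumption 3 (Admissibility).** Each $\Omega_s(\mu_s)$ is finite.

The *domination profile* $\gamma_\Omega(R)$ is the largest $\gamma\in[0,1]$ with $\pi_{\Omega,Q}\ge\gamma\mu$ whenever $\|Q\|_{\rm asp}\le R$. It is non-increasing in $R$.

**Assumption 4 (Positive domination).** We have $\gamma_\Omega(R)>0$ for all finite $R\ge0$.

We use Assumption 2 only to make the greedy policy well defined.

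### 3.2 Mixing Properties from Endpoint Policies

The learning analysis rests on the following two facts.

**Lemma 1 (Policy kernels).** Let Assumptions 1 and 2 hold.

(i) *Factorization.* For all $Q,Q'$ there is a policy $\pi\ge\gamma_\Omega(R[Q,Q'])\mu$ with $\Omega^*(Q)(s)-\Omega^*(Q')(s)=\langle\pi_s,Q_s-Q'_s\rangle$ for every $s$. Hence
$$\mathcal T_\Omega Q-\mathcal T_\Omega Q'=K_\pi(Q-Q').$$

(ii) *Products.* If $\pi_1,\dots,\pi_m$ are policies with $\pi_k\ge\gamma_k\mu\ge0$ for $k<m$, then for every $f$,
$$\|K_{\pi_1}\cdots K_{\pi_m}f\|\le(1-\beta_m\gamma_1\cdots\gamma_{m-1})\|f\|.$$

By (i), both $\Omega^*$ and $\mathcal T_\Omega$ are monotone, commute with adding constants, and are non-expansive in span and in supremum norm. The next statement defines the target of learning.

**Proposition 1 (Regularized fixed point).** Under Assumptions 1–3, there are $Q^*_\Omega$ and $\rho^*_\Omega$ with $\mathcal T_\Omega Q^*_\Omega=Q^*_\Omega+\rho^*_\Omega\mathbf 1$. If Assumption 4 also holds, this pair is unique up to adding a constant to $Q^*_\Omega$.

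Lemma 1 also gives the full mixing lemma of Roger et al., although our proof of Theorem 1 does not need it. Put $g_Q(s)=\Omega^*(Q)(s)-\max_aQ(s,a)$ and $\Lambda_\Omega(R)=\sup\{\|g_Q\|:\|Q\|_{\rm asp}\le R\}$.

**Lemma 2 (Mixing lemma).** Let Assumptions 1 and 2 hold.

(i) *Contraction.* For all $Q,Q'$,
$$\|\mathcal T_\Omega^mQ-\mathcal T_\Omega^mQ'\|\le\Big(1-\beta_m\prod_{k=1}^{m-1}\gamma_\Omega\big(R[\mathcal T_\Omega^kQ,\mathcal T_\Omega^kQ']\big)\Big)\|Q-Q'\|.$$

(ii) *Coverage.* Let $a_n\sim\pi_{\Omega,Q_n}(\cdot|s_n)$ and $s_{n+1}\sim p(\cdot|s_n,a_n)$. Let $\mathcal F_n=\sigma(Q_0,(s_k,a_k)_{k\le n})$, and suppose $Q_n$ is $\mathcal F_{n-1}$-measurable for $n\ge1$. If $\gamma_1,\dots,\gamma_m\ge0$ are $\mathcal F_t$-measurable and $\pi_{\Omega,Q_{t+k}}\ge\gamma_k\mu$ almost surely, then almost surely
$$\mathbb P\big((s_{t+m},a_{t+m})=x\mid\mathcal F_t\big)\ge\beta_m\gamma_1\cdots\gamma_m\,\eta(x)\qquad(x\in\mathcal X).$$

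(iii) *Bias.* Every $Q$ satisfies $\|\mathcal T_\Omega Q-\mathcal TQ\|\le\Lambda_\Omega(\|Q\|_{\rm asp})$. If Assumptions 3 and 4 hold and $\mathcal TQ^*=Q^*+\rho^*\mathbf 1$, then
$$\|Q^*_\Omega-Q^*\|\le\frac{m\,\Lambda_\Omega(\|Q^*\|_{\rm asp})}{\beta_m\,\gamma_\Omega(R[Q^*_\Omega,Q^*])^{m-1}}.$$
If in addition $|\mathcal S|\ge2$ and $\min\Omega_s=\underline\Omega$ for all $s$, then
$$-\Lambda_\Omega(\|Q^*\|_{\rm asp})\le\rho^*_\Omega-\rho^*+\tau\underline\Omega\le0.$$

The original action-value bound evaluates $\Lambda_\Omega$ and $\gamma_\Omega$ at a radius $R^*\ge R[Q^*_\Omega,Q^*]$. It follows from (iii) by monotonicity.

## 4 Algorithms and Finite-Time Analysis

Assumptions 1–4 hold throughout this section, whose proofs are in Appendix B. Fix $Q_0$, write $e_t=\|Q_t-Q^*_\Omega\|$, and assume $e_0>0$. For a budget $T\ge1$ and $\delta\in(0,1)$, we keep the constants of Roger et al.:
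$$\bar\gamma=\gamma_\Omega(\|Q^*_\Omega\|_{\rm asp}+2e_0),\qquad\tilde\beta=\beta_m\bar\gamma^{m-1},$$
$$\bar w=\|Q^*_\Omega\|+2e_0+\|\Omega^*(0)\|,\qquad\iota=\log\frac{6|\mathcal S||\mathcal A|(T+1)}{\delta}.$$

### 4.1 Perturbed $\Omega$-Regularized $Q$-Iteration

Call $K_\pi$ *dominating* if $\pi\ge\bar\gamma\mu$. Set $c_k=(1-\tilde\beta)^{\lfloor k/m\rfloor}$, with $0^0=1$. Lemma 1(ii) shows that any product $A$ of $k$ dominating kernels satisfies
$$\|Af\|\le c_k\|f\|,\qquad\text{where}\qquad\sum_{k\ge0}c_k=\frac m{\tilde\beta}.\tag{1}$$

Both learning theorems come from the following deterministic statement. The binomial variable in it only serves to write a weighted sum.

**Lemma 3 (Stability under averaged perturbations).** Let $\alpha\in(0,1]$, let $w_0,w_1,\dots\in\mathbb R^{\mathcal X}$ be arbitrary, and let
$$Q_{t+1}=\Pi\big[(1-\alpha)Q_t+\alpha(\mathcal T_\Omega Q_t+w_t)\big].\tag{2}$$
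Define the averaged perturbation by
$$z_0=0,\qquad z_{t+1}=(1-\alpha)z_t+\alpha\,\mathbb 1\{e_t\le2e_0\}\,w_t.\tag{3}$$
Suppose $\|z_t\|\le\zeta$ for all $t\le T$, where $m\zeta/\tilde\beta\le e_0$. Then, with $N_t\sim\mathrm{Binomial}(t,\alpha)$,
$$e_t\le e_0\,\mathbb E\,c_{N_t}+\frac{m\zeta}{\tilde\beta}\le2e_0\qquad(t\le T).\tag{4}$$

Inequality (4) is too weak to serve as its own induction hypothesis, because one kernel need not contract. We instead bound $\|A(Q_t-Q^*_\Omega-z_t)\|$ for all products $A$ of dominating kernels at once. An update keeps $A$ with weight $1-\alpha$ and lengthens it by one factor with weight $\alpha$. The stronger claim therefore passes from $t$ to $t+1$ by the triangle inequality.

### 4.2 Synchronous $\Omega$-Regularized $Q$-Learning

In sweep $t$, the algorithm draws a fresh independent successor $s'_t(x)\sim p(\cdot|x)$ for each $x\in\mathcal X$ and sets
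$$Q_{t+1}=\Pi[(1-\alpha)Q_t+\alpha Y_t],\qquad Y_t(x)=r(x)+\Omega^*(Q_t)(s'_t(x)).$$
For $u>0$, let
$$\bar\alpha(u)=\frac{\tilde\beta^2u^2}{2m^2\bar w^2\iota}.$$

**Theorem 1 (Synchronous $\Omega$-regularized $Q$-learning).** Let Assumptions 1–4 hold and let $0<\alpha\le\bar\alpha(e_0)$. With probability at least $1-\delta$, every $t\le T$ satisfies $e_t\le2e_0$ and
$$e_t\le\frac{e_0}{1-\tilde\beta/2}\exp\Big(-\frac{\alpha\tilde\beta t}{2m}\Big)+\frac{m\bar w}{\tilde\beta}\sqrt{2\alpha\iota}.\tag{5}$$
For $\varepsilon\in(0,e_0)$, we have $e_T\le\varepsilon$ on this event whenever
$$\alpha\le\bar\alpha(\varepsilon/2),\qquad T\ge\frac{2m}{\alpha\tilde\beta}\log\frac{2e_0}{(1-\tilde\beta/2)\varepsilon}.\tag{6}$$
With $\alpha=\bar\alpha(\varepsilon/2)$, a total of $\tilde O\big(|\mathcal S||\mathcal A|\,m^3\bar w^2/(\tilde\beta^3\varepsilon^2)\big)$ sampled transitions suffices.

**Comparison with the original statement.** Theorem 1 implies Theorems 1 and H.2 of Roger et al. term by term.

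- Their step-size threshold has $9m(2+\tilde\beta)^2(1+9m)^2$ in place of our $2m^2$, so we allow every step size they allow.
- Their decay factor is $(1-\tilde\beta/2)^{2\alpha T/(9m)}$. It is at least $e^{-\alpha\tilde\beta T/(2m)}$, since $1-\tilde\beta/2\ge e^{-\tilde\beta}$. The prefactor $e_0/(1-\tilde\beta/2)\le2e_0$ is unchanged.
- Their noise term is $3(2+\tilde\beta)(1+9m)\bar w\sqrt{m\alpha\iota}/\tilde\beta$, which exceeds ours by a factor of order $\sqrt m$.
- Their budget condition has $9m$ in place of $2m$ in (6).

### 4.3 Epoch $\Omega$-Regularized $Q$-Learning

This algorithm observes one trajectory. Epoch $j$ acts with $\pi_{\Omega,Q_j}$ until $B$ transitions have been observed from every pair. It then sets $Q_{j+1}=\Pi Y_j$, where $Y_j(x)$ averages $r(x)+\Omega^*(Q_j)(s')$ over the first $B$ successors $s'$ of $x$ in that epoch. Let $J(T)$ count the epochs finished within $T$ transitions, and put
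$$q=\bar\gamma\tilde\beta\eta_{\min},\qquad L=m\big\lceil(\sqrt B+\sqrt\iota)^2/q\big\rceil+1.$$

**Theorem 2 (Epoch $\Omega$-regularized $Q$-learning).** Let Assumptions 1–4 hold and let $B\ge1/\bar\alpha(e_0)$. With probability at least $1-\delta$, every $j\le J(T)$ satisfies $e_j\le2e_0$ and
$$e_j\le(1-\tilde\beta)^{\lfloor j/m\rfloor}e_0+\frac{m\bar w}{\tilde\beta}\sqrt{\frac{2\iota}B}.\tag{7}$$
On the same event, each of the first $T$ epochs takes at most $L\le6mB/q$ transitions, so $J(T)\ge\lfloor T/L\rfloor$.

For $\varepsilon\in(0,e_0)$, any $B\ge1/\bar\alpha(\varepsilon/2)$ and $T\ge mL\lceil\tilde\beta^{-1}\log(2e_0/\varepsilon)\rceil$ give $e_{J(T)}\le\varepsilon$ on this event. Thus $\tilde O\big(m^4\bar w^2/(\tilde\beta^3q\varepsilon^2)\big)$ transitions suffice.

This implies Theorems 2 and H.4 of Roger et al. Their batch threshold is four times ours, and their noise term is twice ours.

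## 5 Related Work

*Table 1. The two proofs of the synchronous theorem.*

| Step | Roger et al. (2026) | This paper |
|---|---|---|
| Fixed point | Vanishing discount | Brouwer on an invariant set |
| Bellman differences | Integral of a gradient | Two endpoint inequalities |
| Multi-step contraction | Blocks, sub-blocks, Jacobians, Chernoff bound, mean value inequality | One induction (Lemma 3) |
| Localization | Restarted flows, tracking, no-escape argument | The same induction |
| Noise | Maximal inequality in each block | Azuma–Hoeffding for a running average |
| Explicit power of $m$ in the sample bound | $m^4$ | $m^3$ |

**Mixing regularization.** The model, the algorithms, the domination profile and the statements we reprove are due to Roger et al. (2026). We keep their Doeblin argument for Lemma 1(ii), their coverage and cover-time arguments, and the last step of their gain bound. The binomial count in Lemma 3 corresponds to their Bernoulli expansion of a block Jacobian. The sum in (1) appears in their analysis of planning.

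**Averaging the noise.** Comparing $Q$-learning with a running average of its noise is classical (Tsitsiklis, 1994; Wainwright, 2019). Bravo and Cominetti (2024, Section 2.1) subtract this average from the iterate to study non-expansive maps. The closest method to ours is that of Chandak (2026), who combines the subtraction with truncated noise, Azuma–Hoeffding and induction. He assumes a global one-step contraction. We borrow these devices, and add the induction hypothesis (8) below, which handles a local multi-step contraction.

**Products of policy kernels.** Differences of hard maxima are represented by randomized policies in Goyal and Grand-Clément (2023), Lee (2026) and Chen et al. (2026). Lemma 1(i) is the regularized version. Considering all matrix products at once is the idea behind extremal norms (Rota and Strang, 1960), which Chen et al. use to build a contracting seminorm for lazy average-reward dynamics. We place the products in the induction hypothesis instead. There is then no seminorm to construct, and no equivalence constant to reconcile with the radius $2e_0$ that defines $\tilde\beta$.

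**Existence of the fixed point.** Schweitzer (1987) applies Brouwer's theorem to communicating MDPs. The invariant set in Appendix A.2 is a centered super-eigenspace in the sense of Gaubert and Gunawardena (2004), whose nonlinear Perron–Frobenius theorem also gives existence.

## 6 Discussion and Limitations

The saving in $m$ comes from the window over which noise is measured. The block proof accumulates noise over about $m/\alpha$ sweeps, which gives fluctuations of order $\sqrt{m\alpha}$. The average (3) has memory $1/\alpha$ and fluctuations of order $\sqrt\alpha$. Both proofs then multiply by $m/\tilde\beta$.

The dependence on $\tilde\beta$ is unchanged, and we do not claim that either rate is optimal. We do not revisit the planning results of Roger et al. or their auxiliary bounds for varying step sizes.

## References

- M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: Convergence and error bounds. *SIAM Journal on Control and Optimization*, 2024. arXiv:2208.04193.
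- S. Chandak. Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach. arXiv:2607.17595, 2026.
- Z. Chen, Z. Chen, N. Si and S. Wang. Achieving $\varepsilon^{-2}$ dependence for average-reward Q-learning with a new contraction principle. arXiv:2601.21301, 2026.
- S. Gaubert and J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the American Mathematical Society*, 2004.
- M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. *ICML*, 2019.
- V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.
- D. Lee. Lyapunov-certified direct switching theory for Q-learning. arXiv:2604.19569, 2026.
- S. Roch. *Modern Discrete Probability: An Essential Toolkit*. Cambridge University Press, 2024.
- J. Roger, S. Bodmer, J. Qian and B. Riviere. Mixing regularization for average-reward Q-learning and Q-planning. arXiv:2610.14988, 2026.
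- G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indagationes Mathematicae*, 1960.
- P. J. Schweitzer. A Brouwer fixed-point mapping approach to communicating Markov decision processes. *Journal of Mathematical Analysis and Applications*, 1987.
- J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.
- M. J. Wainwright. Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

*(i).* Fix $s$ and put $d=Q_s-Q'_s$. Each of the two greedy distributions is feasible in the other's maximization, so
$$\langle\pi_{\Omega,Q'}(\cdot|s),d\rangle\le\Omega^*(Q)(s)-\Omega^*(Q')(s)\le\langle\pi_{\Omega,Q}(\cdot|s),d\rangle.$$
The middle term therefore equals $\langle\pi_s,d\rangle$ for some convex combination $\pi_s$ of these two distributions. Both dominate $\gamma_\Omega(R[Q,Q'])\mu_s$, and hence so does $\pi_s$. Applying $P$ gives the identity for $\mathcal T_\Omega$.

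*(ii).* Put $\Gamma=\gamma_1\cdots\gamma_{m-1}$. Entrywise, $K_{\pi_1}\cdots K_{\pi_m}\ge\Gamma K_\mu^{m-1}K_{\pi_m}$. By Assumption 1, every row thus dominates the same measure $\Gamma\beta_m\nu(s')\pi_m(a'|s')$, of mass $\Gamma\beta_m$. This common part maps $f$ to a constant. The remainder is a non-negative matrix with row sums $1-\Gamma\beta_m$, so it maps $f$ to a vector of span at most $(1-\Gamma\beta_m)\|f\|$. ∎

### A.2 Proof of Proposition 1

We use Brouwer's theorem: a continuous self-map of a non-empty compact convex subset of $\mathbb R^n$ has a fixed point. Let $\kappa=\max\mathcal T_\Omega0$ and
$$D=\{Q:\ \Pi Q=Q,\ \mathcal T_\Omega Q\le Q+\kappa\mathbf 1\}.$$
This set is closed and contains $0$. It is convex because each coordinate of $\mathcal T_\Omega$ is convex. Since $\mathcal T_\Omega$ is monotone and commutes with adding constants, $\Pi\mathcal T_\Omega$ maps $D$ into itself.

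To see that $D$ is bounded, test the maximum defining $\Omega^*$ with $\mu$. By Assumption 3, $\mathcal T_\Omega Q\ge K_\mu Q-\kappa'\mathbf 1$ for a finite $\kappa'$ independent of $Q$. For $Q\in D$ this gives $K_\mu Q\le Q+(\kappa+\kappa')\mathbf 1$. Iterating $m$ times and evaluating at a minimizer $x$ of $Q$, we obtain
$$\beta_m\eta_{\min}\|Q\|\le(K_\mu^mQ)(x)-Q(x)\le m(\kappa+\kappa').$$
Elements of $D$ have mean zero, so $D$ is bounded. A fixed point of $\Pi\mathcal T_\Omega$ in $D$ satisfies $\mathcal T_\Omega Q\equiv Q$, as required.

If $Q,Q'$ are two solutions, Lemma 1(i) gives $Q-Q'\equiv K_\pi(Q-Q')\equiv K_\pi^m(Q-Q')$. Under Assumption 4, Lemma 1(ii) makes $K_\pi^m$ a strict span contraction. Hence $Q\equiv Q'$, and the two gains agree. ∎

### A.3 Proof of Lemma 2

*(i).* Apply Lemma 1(i) to the pairs $(\mathcal T_\Omega^kQ,\mathcal T_\Omega^kQ')$ for $0\le k<m$, obtaining policies $\pi^{(k)}$. Then
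$$\mathcal T_\Omega^mQ-\mathcal T_\Omega^mQ'=K_{\pi^{(m-1)}}\cdots K_{\pi^{(0)}}(Q-Q'),$$
and Lemma 1(ii) gives the claim.

*(ii).* Let the row vector $d_k$ be the law of $(s_{t+k},a_{t+k})$ given $\mathcal F_t$. Conditioning first on $\mathcal F_{t+k-1}$ shows that $d_k\ge\gamma_kd_{k-1}K_\mu$. Hence $d_m\ge\gamma_1\cdots\gamma_m\,d_0K_\mu^m\ge\gamma_1\cdots\gamma_m\beta_m\eta$.

*(iii).* The first claim follows from $\mathcal T_\Omega Q-\mathcal TQ=Pg_Q$. For the others, put $f=Q^*_\Omega-Q^*$ and $g=g_{Q^*}$. Subtracting the two optimality equations and using Lemma 1(i) gives
$$f+(\rho^*_\Omega-\rho^*)\mathbf 1=K_\pi f+Pg,\qquad\pi\ge\gamma\mu,\quad\gamma=\gamma_\Omega(R[Q^*_\Omega,Q^*]).$$
Iterating $m$ times yields $\|f\|\le(1-\beta_m\gamma^{m-1})\|f\|+m\|g\|$, which gives the action-value bound. Evaluating the same identity at a minimizer and at a maximizer of $f$ yields
$$\min g\le\rho^*_\Omega-\rho^*\le\max g.$$

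If the $\Omega_s$ share the minimum $\underline\Omega$, then $g_Q(s)\le-\tau\underline\Omega$ for all $Q$, with equality when $Q_s$ is constant. This proves the upper bound on the gain. For the lower bound, fix $s$ and replace $Q^*$ by zero at some other state. The action span does not increase, and the gaps at these two states are now $g(s)$ and $-\tau\underline\Omega$. Thus $-\tau\underline\Omega-g(s)\le\Lambda_\Omega(\|Q^*\|_{\rm asp})$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 3

Put $y_t=Q_t-Q^*_\Omega-z_t$. We prove by induction on $t\le T$ that, for every $k\ge0$ and every product $A$ of $k$ dominating kernels,
$$\|Ay_t\|\le e_0\,\mathbb E\,c_{k+N_t}+\zeta\sum_{j>k}c_j.\tag{8}$$
For $k=0$, the product is the identity. Since $e_t\le\|y_t\|+\zeta$ and $c_j\le c_0=1$, this case of (8) gives (4) at time $t$.

At $t=0$, (8) follows from (1). Suppose it holds at some $t<T$. Then $e_t\le2e_0$, so the indicator in (3) equals one. Also $\|Q_t\|_{\rm asp}\le\|Q^*_\Omega\|_{\rm asp}+2e_0$, so Lemma 1(i) provides a dominating kernel $K$ with $\mathcal T_\Omega Q_t-Q^*_\Omega\equiv K(y_t+z_t)$. Subtracting (3) from (2) cancels $w_t$ and leaves
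$$y_{t+1}\equiv(1-\alpha)y_t+\alpha Ky_t+\alpha Kz_t.$$
Multiply by $A$. Since $AK$ is a product of $k+1$ dominating kernels, (8) bounds the first two terms and (1) bounds the third:
$$\begin{aligned}
\|Ay_{t+1}\|&\le(1-\alpha)\Big(e_0\,\mathbb E\,c_{k+N_t}+\zeta\sum_{j>k}c_j\Big)+\alpha\Big(e_0\,\mathbb E\,c_{k+1+N_t}+\zeta\sum_{j>k+1}c_j\Big)+\alpha\zeta c_{k+1}\\
&=e_0\,\mathbb E\,c_{k+N_{t+1}}+\zeta\sum_{j>k}c_j.
\end{aligned}$$
The equality holds because $N_{t+1}$ is distributed as $N_t$ plus an independent $\mathrm{Bernoulli}(\alpha)$ variable. ∎

### B.2 Proof of Theorem 1

We use the Azuma–Hoeffding inequality (Roch, 2024, Theorem 3.2.1). It states that if each martingale difference $\xi_k$ lies in a predictable interval of deterministic length $\ell_k$, then
$$\mathbb P\Big(\Big|\sum_k\xi_k\Big|\ge u\Big)\le2\exp\Big(-\frac{2u^2}{\sum_k\ell_k^2}\Big)\qquad(u>0).\tag{9}$$

*Noise.* Since $\bar w\ge2e_0$ and $\iota>1$, we have $\alpha\le1$. The algorithm is (2) with $w_t=Y_t-\mathcal T_\Omega Q_t$. Given the earlier sweeps, $w_t(x)$ has mean zero and lies in a known interval of length $\|\Omega^*(Q_t)\|$. When $e_t\le2e_0$, this length is at most $\|Q_t\|+\|\Omega^*(0)\|\le\bar w$. By (3),
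$$z_t(x)=\sum_{k<t}\alpha(1-\alpha)^{t-1-k}\,\mathbb 1\{e_k\le2e_0\}\,w_k(x).$$
For fixed $t$ and $x$, the summands are martingale differences. The squared weights sum to at most $\alpha/(2-\alpha)\le\alpha$. By (9), $|z_t(x)|\le\bar w\sqrt{\alpha\iota/2}$ except with probability $2e^{-\iota}$. A union bound over $1\le t\le T$ and $x\in\mathcal X$ shows that, with probability at least $1-\delta/3$,
$$\|z_t\|\le\zeta:=\bar w\sqrt{2\alpha\iota}\qquad(t\le T).$$
The condition $\alpha\le\bar\alpha(e_0)$ is exactly $m\zeta/\tilde\beta\le e_0$. Lemma 3 therefore gives (4) on this event.

*Bound.* Put $b=\tilde\beta/2$. Since $1-b\le(1-b/m)^m$, we have $c_n\le(1-b)^{n/m-1}\le(1-b/m)^n/(1-b)$. The binomial theorem then gives
$$\mathbb E\,c_{N_t}\le\frac{(1-\alpha b/m)^t}{1-b}\le\frac{e^{-\alpha bt/m}}{1-b},$$
which turns (4) into (5).

*Sample complexity.* Under (6), each term of (5) at $t=T$ is at most $\varepsilon/2$. For $\alpha=\bar\alpha(\varepsilon/2)$, the budget condition reads
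$$T\ge\frac{16m^3\bar w^2\iota}{\tilde\beta^3\varepsilon^2}\log\frac{2e_0}{(1-\tilde\beta/2)\varepsilon}.$$
As $\iota$ is logarithmic in $T$, some $T=\tilde O\big(m^3\bar w^2/(\tilde\beta^3\varepsilon^2)\big)$ satisfies it. A sweep draws $|\mathcal S||\mathcal A|$ transitions. ∎

### B.3 Proof of Theorem 2

Within an epoch, the state–action pairs form a finite Markov chain. Its $m$-step kernel is positive by Assumptions 1 and 4, so every epoch ends almost surely. We let the algorithm run beyond the budget and study its first $T$ epochs. This suffices because $J(T)\le T$.

*Bound.* For each epoch $j$ and pair $x$, draw in advance an independent infinite list of i.i.d. samples from $p(\cdot|x)$. Let the $i$-th visit to $x$ in epoch $j$ use the $i$-th entry as its successor. This generates the trajectory with the correct law, and the lists of epoch $j$ are independent of $Q_j$.

The update is (2) with $\alpha=1$ and $w_j=Y_j-\mathcal T_\Omega Q_j$, so $z_{j+1}=\mathbb 1\{e_j\le2e_0\}w_j$. Given $Q_j$, each coordinate of $z_{j+1}$ averages $B$ independent centered variables, each with range at most $\bar w$. By (9) and a union bound, with probability at least $1-\delta/3$ we have $\|z_j\|\le\zeta:=\bar w\sqrt{2\iota/B}$ for all $j\le T$. The condition on $B$ is exactly $m\zeta/\tilde\beta\le e_0$. Lemma 3, with $N_j=j$, gives (7) and $e_j\le2e_0$ for all $j\le T$.

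*Epoch length.* Condition on the history at the start of an epoch $j$ with $e_j\le2e_0$, and extend its chain indefinitely under the same policy. The $m$-step kernel dominates $\bar\gamma^mK_\mu^m$, so all its entries are at least $q$.

Fix $x$. Put $\lambda=\sqrt{\iota/B}$ and $n=\lceil B(1+\lambda)^2/q\rceil$, so that $L=mn+1$. Let $V$ count the visits to $x$ at times $m,2m,\dots,nm$ of the epoch. Successive conditioning and the inequality $e^{-\lambda}\le1/(1+\lambda)$ give
$$\mathbb E\,e^{-\lambda V}\le\big(1-q(1-e^{-\lambda})\big)^n\le e^{-nq\lambda/(1+\lambda)}\le e^{-B\lambda(1+\lambda)}.$$
By Markov's inequality, $\mathbb P(V<B)\le e^{-B\lambda^2}=e^{-\iota}$. Take a union bound over $x$ and $j<T$. Outside an event of probability at most $\delta/6$, every epoch $j<T$ with $e_j\le2e_0$ ends within $L$ transitions. Intersecting with the event of the previous step, all of the first $T$ epochs do so, and $J(T)\ge\lfloor T/L\rfloor$. Since $B\ge1/\bar\alpha(e_0)\ge\iota$, we also have $L\le m(4B/q+1)+1\le6mB/q$.

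*Sample complexity.* The stated budget gives $\lfloor J(T)/m\rfloor\ge\tilde\beta^{-1}\log(2e_0/\varepsilon)$. With $B\ge1/\bar\alpha(\varepsilon/2)$, both terms of (7) at $j=J(T)$ are then at most $\varepsilon/2$. Taking $B=\lceil1/\bar\alpha(\varepsilon/2)\rceil$ and using $L\le6mB/q$ gives the stated number of transitions. ∎
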